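# Necessary and Sufficient Conditions for the Resilience of Linear Networks with Hold Actuators Against Multi-Layer DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked microgrids, denial-of-service (DoS) attacks can block the measurement, communication and actuation channels independently, and an actuator that is cut off keeps its last command. This paper determines which physically coupled linear networks can be stabilised under all such attacks with bounded outages, however large the bound. We assume a stabilisable and detectable plant, a strongly connected graph, a known model, a common clock, packets of unrestricted size and acknowledged commands. Two conditions are then necessary and sufficient. The eigenvalues in the closed right half-plane must be real, and the unstable dynamics must be triangular in a basis of input directions of individual microgrids. If both hold, one distributed controller gives exponential input-to-state stability without knowing the outage bound. If either fails, an attack on the actuation layer alone defeats every controller. We also characterise the sets of microgrids whose protection restores resilience, under an observability condition, and the networks that remain resilient without acknowledgements. For resilient unstable plants with no zero eigenvalue and sufficiently fast stable modes, we find the exact optimal decay rate, which is independent of the measurement and communication outages.

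## I. Introduction

Networked microgrids (MGs) are operated through three kinds of data channel. The central controller of each MG (MGCC) receives remote measurements, exchanges messages with neighbouring MGCCs, and sends commands to remote actuators. Ge, Chen and Teng [1] studied DoS attacks on all three layers at once. Building on [2], [3], they described these attacks by Persistency-of-Data-Flow (PoDF), a bound on the outages of each channel. For MGs modelled as decoupled integrators, they designed a ternary controller whose consensus tolerance grows with the outages. Their simulations suggest that actuation is the layer most worth protecting, and they leave more accurate dynamics and the allocation of defence resources to future work.

Earlier results on control with missing data fall into two groups. The first gives sufficient conditions for stability. Feng and Tesi showed that a controller co-located with the actuator tolerates every attack satisfying the frequency and duration condition (3) below [4], and that a remote controller approaches this level as the actuator buffer grows [5]. Further sufficient conditions cover multiple channels [6], deadbeat designs [7], online estimation of the attack [8] and aperiodic sampling [9]. Arbitrarily long sampling intervals or delays are known to be tolerable for integrator chains and related feedforward systems [10], [11].

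The second group gives exact conditions under other information patterns. Jungers, Kundu and Heemels [12] decide stabilisability under data losses when the input may depend on the whole loss sequence, including its future. Okano *et al.* [13] find the exact clock offset that a scalar plant can tolerate. We know of no exact condition for causal controllers acting through several independently attacked hold actuators.

This paper gives such a condition for the attack class of [1]. It plays the part that the absence of unstable fixed modes [14] plays in decentralised control. Under Assumption 1 below, the contributions are as follows.

1. We characterise the linear networks, of any order and with any physical coupling, that can be stabilised for every PoDF bound (Theorem 1). The test uses only linear algebra. Applied to the linearisation, it also decides the local exponential problem for nonlinear networks (Corollary 1).
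2. For every network that passes the test, we construct a distributed output-feedback controller that needs no attack parameters. For every other network, we construct an actuation attack that no controller withstands.
3. We separate the layers. Theorem 2 identifies the MGs that must be secured, provided that they observe the non-decaying oscillations. Theorem 3 gives the optimal decay rate of a resilient unstable plant with no zero eigenvalue and sufficiently fast stable modes. Theorem 4 characterises resilience for deterministic controllers without acknowledgements.

The controller combines known tools: low-gain feedback from a parametric Lyapunov equation [15], [11], reconstruction from irregular samples [16], and prediction [17], [4]. Triangularisation was used in [18] as a sufficient condition when the controller chooses the sampling intervals, and linearisation under DoS was studied in [19].

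Section II sets up the model. Section III contains the characterisation and the comparison of the layers. Section IV applies them to MGs, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

Consider MGs $\mathcal I=\{1,\dots,N\}$ whose joint deviation $x\in\mathbb R^n$ from a known operating point obeys

$$\dot x=Ax+\sum_{i\in\mathcal I}B_iu_i+w,\qquad y_i=C_ix+v_i. \tag{1}$$

The inputs $u_i$ and outputs $y_i$ may be vectors, and $B,C,u,v$ denote the stacked quantities. The disturbance $w$ and the noise $v$ are measurable and locally bounded.

Each channel $\mu$ has a locally finite set $\mathcal T_\mu\subset(0,\infty)$ of successful transmissions.

- At $t\in\mathcal T_i$, MGCC $i$ receives $y_i(t)$.
- At $t\in\mathcal T_{ij}$, it receives a message from its neighbour $j$.
- At $t\in\mathcal T_{i0}$, its current command $c_i(t)$ is *delivered*, so that $u_i(t)=c_i(t)$.

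The input $u_i$ is constant between deliveries, and $u(0)=0$. The sets $\mathcal T_\mu$ are imposed by the network and the attacker, and the controllers do not know them in advance.

*Assumption 1:* The pair $(A,B)$ is stabilisable, $(C,A)$ is detectable, and the directed communication graph is strongly connected. The MGCCs know the model and share a clock, and a message can carry any finite list of real numbers.

Except in Theorem 4, actuation is *acknowledged*: immediately after sending a command, an MGCC learns whether it was delivered. It does not directly observe the deliveries of other MGs.

The question is: *for which networks (1) is stabilisation possible however long the outages are, provided that they are bounded?*

### B. Preliminary of Low-Gain Feedback

Choose coordinates $x=(x_-,x_\circ,x_+)$ in which $A=\operatorname{diag}(A_-,A_\circ,A_+)$, where the blocks have eigenvalues with negative, zero and positive real parts. Partition $B$, $B_i$, $C_i$ and $w$ accordingly. Put $p=(x_\circ,x_+)$, with associated blocks $A_p,B_p,C_{ip},w_p$. Let $-\alpha$ be the largest real part of an eigenvalue of $A_-$, with $\alpha=\infty$ if this block is absent. The letter $K$ denotes constants that may change from line to line.

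The following lemma is a rescaled form of the design in [15].

**Lemma 1.** Let $A_\circ$ be nilpotent and $(A_\circ,B_\circ)$ controllable. For each $\epsilon\in(0,1]$ there are matrices $F,G$ and an invertible $S$ such that

$$SA_\circ S^{-1}=\epsilon F,\qquad SB_\circ=\epsilon G,\qquad F+F^\top+I=GG^\top. \tag{2}$$

Moreover $|F|,|G|\le n$ and $|S|\le K\sqrt\epsilon$, with $K$ independent of $\epsilon$.

*Proof:* The matrix
$$W_\epsilon=\int_0^\infty e^{-\epsilon s}e^{-A_\circ s}B_\circ B_\circ^\top e^{-A_\circ^\top s}\,ds$$
satisfies $W_\epsilon\succeq W_1\succ0$ and $A_\circ W_\epsilon+W_\epsilon A_\circ^\top+\epsilon W_\epsilon=B_\circ B_\circ^\top$. Taking $S=\sqrt\epsilon\,W_\epsilon^{-1/2}$ gives (2) and the bound on $S$.

Since $F$ is nilpotent, $\operatorname{tr}F=\operatorname{tr}F^2=0$. With $n_\circ=\dim x_\circ$, the Frobenius norms therefore satisfy $|G|_{\rm F}^2=n_\circ$ and $2|F|_{\rm F}^2=|GG^\top-I|_{\rm F}^2\le n_\circ^2$. ∎

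## III. Resilient Stabilisation Against Multi-Layer DoS Attacks

### A. Attack Model and Resilience Criterion

A channel has *PoDF bound* $\Phi$ if every interval $(t,t+\Phi]$, $t\ge0$, meets $\mathcal T_\mu$.

This covers the usual frequency and duration model [2]. Suppose that transmissions are attempted at the positive multiples of $\Delta$. We call the jamming of a channel *$\Delta$-admissible* if every interval of length $t$ contains at most $\eta+t/\tau^f$ jamming onsets and at most $\kappa+t/\tau^d$ units of jammed time, where

$$\frac1{\tau^d}+\frac{\Delta}{\tau^f}<1. \tag{3}$$

By [3, Proposition 2], every failed attempt is then followed by a success within time $(\kappa+(\eta+1)\Delta)/(1-1/\tau^d-\Delta/\tau^f)$, so the channel has a finite PoDF bound.

For a rate $\gamma>0$, write $\|f\|_T=\sup_{0\le t\le T}e^{\gamma t}|f(t)|$ and

$$M(T)=\|x\|_T+\|u\|_T,\qquad d(T)=|x(0)|+\|w\|_T+\|v\|_T.$$

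*Definition 1 (Resilience):* The network is *resilient* if for every $\Phi$ there are a causal distributed controller and constants $K,\gamma>0$ such that

$$M(T)\le K\,d(T)\qquad\text{for all }T\ge0 \tag{4}$$

for all $x(0),w,v$ and all attacks under which each channel has PoDF bound $\Phi$.

Inequality (4) gives exponential input-to-state stability with rate $\gamma$. The criterion has two parts.

**(C1)** Every eigenvalue of $A$ with nonnegative real part is real.

**(C2)** The matrix $A_+$ is triangular in some basis $b_1,\dots,b_{n_+}$ in which each $b_k$ belongs to $\operatorname{im}B_{+i(k)}$ for a single MG $i(k)$.

One MG may supply several basis vectors. Condition (C2) is void if $A_+$ is absent. Neither condition restricts the Jordan structure at zero.

**Theorem 1.** Under Assumption 1, the network (1) is resilient if and only if (C1) and (C2) hold. More precisely:

(a) If both hold, then Algorithm 1 below, which does not use $\Phi$, achieves (4) for every $\Phi$, with $K$ and $\gamma$ depending on $\Phi$.

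(b) Suppose that either fails, and let $w=0$. For a dense set of periods $\Delta$, there are a ray of initial states, constants $c,L>0$ and a causal attacker observing $x$ and $u$ with the following property. It jams only actuation channels, its jamming is $\Delta$-admissible with fixed parameters, and, whatever commands are sent, every time interval of length $L$ contains an instant with $|x(t)|\ge c|x(0)|$.

Part (b) applies even to a centralised nonlinear controller that knows the state at all times. Protecting every measurement and communication channel therefore does not enlarge the class of resilient networks.

*Remark 1 (Testing (C2)):* Start with $\mathcal V=\{0\}$. While some MG $i$ has a vector
$$b\in\operatorname{im}B_{+i}\setminus\mathcal V\quad\text{with}\quad A_+b\in\mathcal V+\mathbb Rb,$$
add $b$ to $\mathcal V$. Each step is a kernel computation for each MG and each real eigenvalue, and $\mathcal V$ remains invariant. If $\mathcal V$ reaches the whole space, (C2) holds. Conversely, if (C2) holds, order its basis so that $A_+$ is upper triangular. The first basis vector outside $\mathcal V$ can always be added, so the procedure succeeds regardless of the choices made.

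### B. DoS-Resilient Control Law

In Sections III-B to III-D, assume (C1) and (C2). Use the basis of (C2) for $x_+$, ordered so that $A_+=(a_{kl})$ is lower triangular. Put $a_k=a_{kk}>0$ and $a=\max_k a_k$. Choose $g_k$ with $B_{+i(k)}g_k=e_k$, the $k$th unit vector.

The law depends on a guess $\Psi>0$ for the PoDF bound. Put $D=N\Psi$.

**Logs.** Each MGCC logs its measurements, its delivered commands and the success instants of its measurement, actuation and incoming communication channels. Every message carries all logs known to the sender, each marked with the time up to which it is complete. If the guess is correct, each hop takes at most $\Psi$. All logs up to $\bar t=t-D$ are then known to every MGCC before time $t$.

**Estimation.** Let $\bar t\ge2n\Psi$. For $j\in\mathcal I$ and $l=1,\dots,n$, let $\sigma_{jl}$ be the first point of $\mathcal T_j$ in $(\bar t-2l\Psi,\ \bar t-(2l-1)\Psi]$. For $\sigma=\sigma_{jl}$, form

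$$Y_{jl}=y_j(\sigma)-C_{j-}\int_0^\sigma e^{A_-(\sigma-s)}B_-u(s)\,ds+C_{jp}\int_\sigma^{\bar t}e^{A_p(\sigma-s)}B_pu(s)\,ds.$$

Let $\hat p(t)$ be the least-squares solution of

$$C_{jp}e^{A_p(\sigma_{jl}-\bar t)}\hat p=Y_{jl}\qquad\text{for all }j,l. \tag{5}$$

**Lemma 2.** Let $0<\gamma\le\gamma_0<\alpha$. Whenever all $\sigma_{jl}$ exist,
$$e^{\gamma t}|\hat p(t)-p(t-D)|\le K\,d(t),$$
where $K$ depends only on the plant, $\Psi$ and $\gamma_0$.

*Proof:* By variation of constants, $Y_{jl}-C_{jp}e^{A_p(\sigma-\bar t)}p(\bar t)$ equals

$$v_j(\sigma)+C_{j-}\Big(e^{A_-\sigma}x_-(0)+\int_0^\sigma e^{A_-(\sigma-s)}w_-\,ds\Big)-C_{jp}\int_\sigma^{\bar t}e^{A_p(\sigma-s)}w_p\,ds.$$

Its norm is at most $Ke^{-\gamma t}d(t)$. It remains to bound the least singular value of the matrix in (5) from below.

Let $p^0$ be in its kernel. By (C1), each component of $s\mapsto C_{jp}e^{A_ps}p^0$ is an exponential polynomial with real exponents of total multiplicity at most $n$. Unless it vanishes identically, such a function has at most $n-1$ real zeros, by repeated use of Rolle's theorem. It has $n$ zeros here, so detectability gives $p^0=0$.

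This argument holds for all offsets $\sigma_{jl}-\bar t$ in the disjoint compact intervals $[-2l\Psi,-(2l-1)\Psi]$. Compactness gives a uniform bound. ∎

**Commands.** Let $\gamma^\star(a,\Psi)$ be the unique positive solution $\gamma$ of

$$\gamma\,(e^{a\Psi}-1)=a\,(1+e^{-\gamma\Psi}), \tag{6}$$

and put $\delta=\gamma^\star(a,\Psi)$. If $A_+$ is absent, put $\delta=1$. Then

$$\Big|1-\delta\int_0^he^{a_ks}ds\Big|\le e^{-\delta h}\qquad(0\le h\le\Psi). \tag{7}$$

Indeed, the expression inside the modulus is at most $1-\delta h$, and by (6) it is at least $-e^{-\delta\Psi}$.

For an $\epsilon$ chosen below, take $S,G$ from Lemma 1 and define

$$z=Sx_\circ,\qquad r=-G^\top z,\qquad \xi=x_++A_+^{-1}B_+r.$$

Here $r=(r_i)$ is a slowly varying reference input for the integrator modes, with $r=0$ if they are absent. The vector $\xi$ is the deviation of $x_+$ from the equilibrium belonging to the constant input $r$.

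Let $\hat r(t)$ and $\hat\xi(t)$ be given by the same formulas applied to $\hat p(t)$. For each $k$ with $i(k)=i$, MGCC $i$ uses its own delivered inputs to predict

$$\xi_k^{\rm p}(t)=e^{a_kD}\hat\xi_k(t)+\int_{t-D}^te^{a_k(t-s)}\big[B_{+i}\big(u_i(s)-\hat r_i(t)\big)\big]_k\,ds. \tag{8}$$

Its command is

$$c_i(t)=\hat r_i(t)-\sum_{k:\,i(k)=i}(a_k+\delta)\,\xi_k^{\rm p}(t)\,g_k. \tag{9}$$

The gain $a_k+\delta$ only slightly exceeds the value that would freeze the mode. This keeps the command safe for every holding time up to $\Psi$.

### C. Parameter Design and Stability Analysis

**Proposition 1.** For each $\Psi$ there are $\epsilon\in(0,1]$, $\gamma_\Psi>0$ and $K$ with the following property. Let $D+2\Psi\le t_0\le T$. Suppose that, within $[t_0-D-2\Psi,\,T]$, every subinterval $(s,s+\Psi]$ contains a delivery for each MG and every delivered command is given by (9). Then, for $0<\gamma\le\gamma_\Psi$,

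$$M(T)\le K\big(M(t_0)+d(T)\big). \tag{10}$$

If $A$ has no zero eigenvalue, any $\gamma_\Psi<\min\{\alpha,\delta\}$ is allowed.

*Proof:* Fix $0<\gamma_0<\min\{\alpha,\delta\}$ and let $\gamma\le\gamma_0$. By (2),

$$\dot z=\epsilon(Fz+Gu)+Sw_\circ,\qquad \dot r=-G^\top\dot z. \tag{11}$$

Put $\beta=\|\dot r\|_T+M(t_0)+d(T)$, which is finite. Write $f\lesssim\beta$ if $e^{\gamma t}|f(t)|\le K\beta$ at the indicated times. Until $\epsilon$ is chosen, the constants depend only on the plant, $\Psi$, $\delta$ and $\gamma_0$. By Lemma 1, $\xi\lesssim\beta$ and $u-r\lesssim\beta$ on $[0,t_0]$.

*Step 1: the held inputs.* Let $t\in J=[t_0-D-\Psi,\,T]$, and let $s\in(t-\Psi,t]$ be the latest delivery of MG $i$. Then

$$u_i(t)=r_i(t)+\rho_i(t)+\sum_{k:\,i(k)=i}\nu_k(t)g_k, \tag{12}$$

where $\rho_i(t)=\hat r_i(s)-r_i(t)$ and $\nu_k(t)=-(a_k+\delta)\xi_k^{\rm p}(s)$. Since
$$|\rho_i(t)|\le|\hat r(s)-r(s-D)|+\int_{s-D}^t|\dot r|,$$
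Lemma 2 gives $\rho\lesssim\beta$ on $J$. Substituting (12) into the plant gives, on $J$,

$$\dot\xi_k=a_k\xi_k+\nu_k+f_k,\qquad f_k=\sum_{l<k}a_{kl}\xi_l+\big[B_+\rho+w_++A_+^{-1}B_+\dot r\big]_k. \tag{13}$$

*Step 2: the unstable modes.* We prove $\|\xi_k\|_T\le K\beta$ by induction on $k$. If this holds for all $l<k$, then $f_k\lesssim\beta$ on $J$.

Let $s\in[t_0-\Psi,T]$ be a delivery of MG $i=i(k)$. For $\sigma\in[s-D,s]\subset J$, (12) gives
$$\big[B_{+i}(u_i(\sigma)-\hat r_i(s))\big]_k=\nu_k(\sigma)+\big[B_{+i}(\rho_i(\sigma)+r_i(\sigma)-\hat r_i(s))\big]_k.$$
The last term is $\lesssim\beta$, as in Step 1. Subtract the variation-of-constants formula for (13) on $[s-D,s]$ from (8). The terms containing $\nu_k$ cancel, so $\xi_k^{\rm p}-\xi_k\lesssim\beta$ at all these deliveries.

Until the next delivery of MG $i$, or until $T$, we therefore have $\dot\xi_k=a_k\xi_k-(a_k+\delta)\xi_k(s)$ up to an error $\lesssim\beta$. Integrating and using (7),

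$$e^{\gamma(s+h)}|\xi_k(s+h)|\le e^{-(\delta-\gamma_0)h}\,e^{\gamma s}|\xi_k(s)|+Kh\beta.$$

On $[0,\Psi]$ we have $h\le K'(1-e^{-(\delta-\gamma_0)h})$. The right-hand side is thus at most $\max\{e^{\gamma s}|\xi_k(s)|,\ KK'\beta\}$. Iterating from the last delivery at or before $t_0$ completes the induction.

It follows that $\nu\lesssim\beta$ on $[t_0,T]$. By (12),

$$\|\xi\|_T+\|u-r\|_T\le K\beta. \tag{14}$$

*Step 3: the integrator modes.* By (2) and (11),
$$z^\top\dot z\le-\tfrac\epsilon2|z|^2+|z|\big(\epsilon n|u-r|+K|w|\big).$$
For $\gamma\le\epsilon/4$, the comparison principle and (14) give

$$\|z\|_T+\|u\|_T\le K\big(\beta+d(T)/\epsilon\big). \tag{15}$$

Inserting (15) into (11) gives $\|\dot r\|_T\le K_1(\epsilon\beta+d(T))$, with $K_1$ independent of $\epsilon$.

Choose $\epsilon=\min\{1,1/(2K_1)\}$ and $\gamma_\Psi=\min\{\gamma_0,\epsilon/4\}$. Then $\beta\le K(M(t_0)+d(T))$. Inequalities (14) and (15) now bound $u$, $x_\circ$ and $x_+$. Since $\gamma_0<\alpha$, also $\|x_-\|_T\le K(d(T)+\|u\|_T)$. This proves (10).

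If zero is not an eigenvalue, then $r=0$, and the restriction $\gamma\le\epsilon/4$ is not needed. ∎

### D. Self-Adaptive Scheme

A *gap* is the time between consecutive successes of a channel, where time $0$ counts as a success. The MGCCs learn $\Psi$ from the recorded gaps. Time stamps are also used for adaptation in [1].

> **Algorithm 1: command of MGCC $i$ at time $t$**
>
> 1. Let $\Psi$ be the least number in $\{1,2,4,\dots\}$ that bounds every completed gap in the logs held before $t$.
> 2. Take $D$, $\delta$ and $\epsilon$ for this $\Psi$.
> 3. If $t-D\ge2n\Psi$, all logs are complete up to $t-D$, and all $\sigma_{jl}$ exist, send (9). Otherwise send $0$.

*Proof of Theorem 1(a):* Fix $\Phi$. Only the finitely many guesses $\Psi\le\max\{1,2\Phi\}$ occur. Let $\gamma$ be the least of their rates $\gamma_\Psi$. The constants below depend on $\Phi$ but not on the particular attack.

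We first bound the growth while the guesses are wrong or disagree. By (8), (9) and Lemma 2, every command satisfies
$$e^{\gamma t}|c_i(t)|\le K\Big(\|x\|_t+d(t)+\int_{\max\{0,t-D\}}^tM(s)\,ds\Big),$$
and it is held for at most $\Phi$. Fix $L>0$. For $t_0\le t\le t_0+L$, this bound and the integral form of (1) give
$$M(t)\le K_L\Big(M(t_0)+d(t)+\int_{t_0}^tM(s)\,ds\Big).$$
By Gronwall's inequality,

$$M(t)\le K'_L\big(M(t_0)+d(t)\big)\qquad(t_0\le t\le t_0+L). \tag{16}$$

Let $\Psi^*(t)$ be the guess computed from all gaps completed anywhere in the network by time $t$. It is nondecreasing, so it divides time into a bounded number of stages $[t_a,t_b)$ on which it has a constant value $\Psi$. The last stage has $t_b=\infty$. Each stage has two properties.

- Logs reach every MGCC in less than $N\Phi$, so all MGCCs use $\Psi$ on $[t_a+N\Phi,\,t_b)$.
- If $s<t_b-\Phi$, the gap containing $s$ on any channel ends before $t_b$. Its length is therefore at most $\Psi$, and $(s,s+\Psi]$ contains a success.

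Hence the test in line 3 is passed, with the common guess $\Psi$, at all times in $[t_a+N\Phi+D+2n\Psi,\ t_b-\Phi)$. Proposition 1 applies with
$$t_0=t_a+N\Phi+2D+(2n+2)\Psi$$
and any $T\in[t_0,t_b-\Phi)$. The rest of the stage consists of at most two intervals of bounded length, to which (16) applies.

Thus $M(T)\le K(M(t_a)+d(T))$ for all finite $T\in[t_a,t_b]$. Chaining the stages and using $M(0)=|x(0)|$ proves (4). ∎

### E. Attacks That No Controller Withstands

The following lemma shows that the attacks constructed below respect (3).

**Lemma 3.** Let $3\Delta\le P\le P'<\frac32P$. Let $s_1<s_2<\cdots$ be positive multiples of $\Delta$ with $s_1\le P'$ and $P\le s_{k+1}-s_k\le P'$. Some $\Delta$-admissible jamming lets exactly the attempts $s_k$ succeed, together with any prescribed subset of the attempts $s_k+\Delta$. Its parameters depend only on $\Delta,P,P'$.

*Proof:* Jam everywhere except on the windows $[s_k-\frac34\Delta,\ s_k+\frac34\Delta)$, extended by $\Delta$ where required. An interval of length $t$ contains at most $3+t/P$ onsets and at least $t/P'-2$ whole windows. We may therefore take $\eta=3$, $\kappa=3\Delta$, $\tau^f=P$ and $1/\tau^d=1-3\Delta/(2P')$. Condition (3) becomes $P'<\frac32P$. ∎

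*Proof of Theorem 1(b):* Put $s_0=0$.

*Case 1: (C1) fails.* Let $\psi^*A=\lambda\psi^*$ with $\psi\ne0$, $\lambda\notin\mathbb R$ and $\operatorname{Re}\lambda\ge0$. Put $\chi=\psi^*x$ and $q=e^{\lambda\Delta}$, and choose $x(0)$ with $\chi(0)\ne0$.

The attacker opens all actuation channels at common instants $s_k$. If $s_{k+1}=s_k+l\Delta$, then

$$\chi(s_{k+1})=\chi(s_k)+(q^l-1)\theta_k,\qquad \theta_k=\chi(s_k)+\psi^*Bu(s_k)/\lambda. \tag{17}$$

The attacker knows $\theta_k$ before it chooses $l$.

If $\operatorname{Re}\lambda=0$, take $\Delta$ such that $q$ is a root of unity. Always choosing the same $l\ge3$ with $q^l=1$ keeps $\chi(s_k)$ constant.

If $\operatorname{Re}\lambda>0$, take $\Delta$ such that $q\notin\mathbb R$. The powers of $q$ lie in no closed half-plane bounded by a line through $0$. For some $m$, the convex hull of $1,q,\dots,q^m$ therefore contains a disc about $0$. Since $|q|>1$, the convex hull of $q^H,\dots,q^{H+m}$ contains $1$ for all large $H$. By (17), $\chi(s_k)$ is a convex combination of the values of $\chi(s_{k+1})$ obtained for $l=H,\dots,H+m$. One of these choices gives $|\chi(s_{k+1})|\ge|\chi(s_k)|$.

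In both situations $|\chi(s_k)|\ge|\chi(0)|$ for all $k$. Lemma 3 applies, with $H$ large in the second situation.

*Case 2: (C1) holds and (C2) fails.* The procedure of Remark 1 stops at a proper invariant subspace $\mathcal V$. Let $\bar x,\bar A,\bar B_i$ be induced by $x_+,A_+,B_{+i}$ on the quotient by $\mathcal V$, equipped with any inner product. The eigenvalues of $\bar A$ are positive. Because the procedure has stopped, no subspace $\operatorname{im}\bar B_i$ contains an eigenvector of $\bar A$.

Fix any $\Delta$, put $E=e^{\bar A\Delta}$, and let $\pi_i$ be the orthogonal projection with kernel $\operatorname{im}\bar B_i$. There is $c_0>0$ such that

$$\max_{0\le l<n}|\pi_iE^l\zeta|\ge c_0|\zeta|\qquad\text{for all }\zeta\text{ and }i. \tag{18}$$

Otherwise the left-hand side vanishes for some $i$ and some $\zeta\ne0$. The vectors $E^l\zeta$ then span a nonzero $E$-invariant subspace of $\operatorname{im}\bar B_i$, which contains an eigenvector of $E$. This is also an eigenvector of $\bar A=\Delta^{-1}\log E$, a contradiction.

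Consider the velocity $\zeta=\bar A\bar x+\sum_i\bar B_iu_i$, and choose $\bar x(0)\ne0$. Between deliveries, $\dot\zeta=\bar A\zeta$. A delivery to MG $i$ alone does not change $\pi_i\zeta$.

Choose $H>2n$ so large that $|E^H\zeta|\ge2|\zeta|/c_0$ for all $\zeta$. The attacker opens one actuation channel at a time, in cyclic order. If MG $i$ is next, it uses (18) to choose $l<n$ with
$$|\pi_iE^{H+l}\zeta(s_k)|\ge2|\zeta(s_k)|,$$
and opens that channel at $s_{k+1}=s_k+(H+l)\Delta$. Whatever command is delivered, $|\zeta(s_{k+1})|\ge2|\zeta(s_k)|$.

Finally,
$$\bar x(s_k+\Delta)-\bar x(s_k)=(E-I)\bar A^{-1}\zeta(s_k),$$
and $E-I$ is invertible. Hence $|x|\ge c\,2^k|x(0)|$ at one of these two instants. Lemma 3 applies to each channel with $P=NH\Delta$ and $P'=N(H+n)\Delta$. ∎

*Remark 2:* A resonant period is needed only when the obstruction is an undamped oscillation. The other obstructions apply to every $\Delta$ outside a discrete set. No impossibility is claimed for undamped oscillations when transmissions are confined to one fixed non-resonant grid.

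The criterion also decides the local problem for nonlinear networks.

**Corollary 1.** Let $\dot x=f(x,u)$ and $y_i=h_i(x)$, where $f$ and $h_i$ are $C^1$ and vanish at the origin. Suppose that Assumption 1 holds for the linearisation. Then the linearisation satisfies (C1) and (C2) if and only if, for every $\Phi$, there are a controller and $K,\gamma,R>0$ such that
$$|x(t)|+|u(t)|\le Ke^{-\gamma t}|x(0)|$$
for all $|x(0)|\le R$ and all attacks with PoDF bound $\Phi$.

*Proof:* See Appendix A.

### F. Impacts of the Three Layers

We first ask which MGs must be protected when the criterion fails. Call an MG *secured* if its measurement and actuation channels succeed at every positive multiple of a period $\Delta_0$. We require $|\operatorname{Im}\lambda|\Delta_0<\pi$ for every eigenvalue $\lambda$ of $A$. All communication channels remain exposed.

**Theorem 2 (Defence Allocation).** Let Assumption 1 hold, and let $\mathcal H$ be the set of secured MGs. Suppose that every non-real eigenvalue of $A$ with nonnegative real part is observable from $(y_j)_{j\in\mathcal H}$. Let $\mathcal R$ be the controllable subspace of $(A,[B_j]_{j\in\mathcal H})$. The network is resilient against attacks on the remaining channels if and only if the system induced on $\mathbb R^n/\mathcal R$ satisfies (C1) and (C2).

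*Proof:* See Appendix B.

The layers also differ in their effect on the speed of convergence.

**Theorem 3 (Optimal Rate).** Let Assumption 1, (C1) and (C2) hold. Suppose that $A$ has no zero eigenvalue and has a largest positive eigenvalue $a$. Allow arbitrary success instants, with known PoDF bounds $\Phi_{\rm act}$ on the actuation channels and $\Phi$ on all other channels. If $\gamma^\star(a,\Phi_{\rm act})\le\alpha$, then the supremum of the rates $\gamma$ for which some controller achieves (4) equals $\gamma^\star(a,\Phi_{\rm act})$.

*Proof:* See Appendix C.

By (6), $\gamma^\star\sim2ae^{-a\Phi_{\rm act}}$ as $\Phi_{\rm act}\to\infty$, so the hypothesis on $\alpha$ holds for all large $\Phi_{\rm act}$. The graph and the measurement and communication outages affect only the constant $K$.

Measurement attacks become decisive when the controllers cannot tell which commands arrived.

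**Theorem 4 (No Acknowledgements).** Let Assumption 1 hold, and suppose that the MGCCs learn about deliveries only through the measurements. The network is resilient with deterministic controllers if and only if every eigenvalue of $A$ is zero or has negative real part.

*Proof:* See Appendix D.

*Remark 3:* Consider $\dot x=ax+u$, $y=x$, with $a>0$ and no acknowledgements. If only actuation is attacked and each command uses the current measurement, then $c=-(a+\delta)y$ stabilises the plant by (7). If only measurement is attacked, all deliveries are known and Theorem 1 applies. By Theorem 4, a joint attack on the two layers can defeat every deterministic controller. Multi-layer attacks are thus strictly stronger than attacks on either layer.

## IV. Results

This section applies the criterion analytically to two MG models.

### A. Secondary Frequency Control

The frequency model of [1] is $\dot x_i=u_i$ with $x_i=\omega_i-\omega_{\rm ref}$, so (C1) and (C2) hold. A more accurate linear model keeps the primary-control and network dynamics:
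$$\dot x_{\rm s}=A_{\rm s}x_{\rm s}+B_{\rm s}\omega_{\rm n},\qquad \dot\omega_{\rm n}=u,$$
where $\omega_{\rm n}$ collects the set-point deviations. If $A_{\rm s}$ is Hurwitz, this model is stabilisable and satisfies both conditions, whatever its order and coupling.

Under the remaining parts of Assumption 1, Algorithm 1 therefore gives exact exponential convergence in the absence of disturbances, for every PoDF bound. When the bound is known, acknowledgements are unnecessary by Theorem 4. This removes the dead zone in [1, Theorem 1], at the price of real-valued commands, a shared model and larger messages.

### B. DC Microgrids with Constant-Power Loads

Consider $N\ge2$ DC MGs, each with bus capacitance $C_b$, a constant-power load $P_0>0$ and nominal voltage $V_0$. They are joined by a connected network of resistive lines with conductance Laplacian $\mathcal L$:
$$C_b\dot V_i=-(\mathcal LV)_i-\frac{P_0}{V_i}+\frac{P_0}{V_0}+u_i,\qquad y_i=V_i-V_0.$$
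Let $\lambda_2$ be the smallest positive eigenvalue of $\mathcal L$.

**Corollary 2.** Let the information assumptions of Assumption 1 hold, and suppose that some eigenvector of $\mathcal L$ for $\lambda_2$ has no zero entry. The network is locally resilient in the sense of Corollary 1 if and only if
$$P_0\le V_0^2\lambda_2.$$

*Proof:* The linearisation has $A=(P_0V_0^{-2}I-\mathcal L)/C_b$, $B_i=e_i/C_b$ and $C=I$. It is controllable and observable, and (C1) holds by symmetry.

If $P_0\le V_0^2\lambda_2$, the unstable space is spanned by the all-ones vector. The projection of $e_1$ onto it is nonzero, so (C2) holds.

Otherwise, the projection of every $e_i$ onto the unstable space has nonzero components in two distinct eigenspaces, and so is not an eigenvector. A triangularising basis must contain an eigenvector, so (C2) fails. ∎

For four MGs on a ring with line conductance $g$, we have $\lambda_2=2g$ with eigenvector $(1,1,-1,-1)$. The load limit is therefore $P_0\le2gV_0^2$, although every state is measured and directly actuated. For the linearised model, each of the following changes removes the limit.

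- **Opening all lines.** Then $A$ is diagonal, and (C2) holds.
- **Using one MGCC with one shared actuation channel.** Then $N=1$ and $B_1$ is invertible, so (C2) holds.
- **Securing MG 1.** Then $\mathcal R=\{x:x_2=x_4\}$. The quotient is one-dimensional and is actuated by MG 2, so Theorem 2 applies.

The limit thus arises from the combination of electrical coupling and independently jammed actuators.

## V. Conclusion

For linear networks with acknowledged hold actuators under Assumption 1, tolerance of all multi-layer DoS attacks with bounded outages is an algebraic property. It requires a real spectrum in the closed right half-plane and a triangular assignment of the unstable modes to the MGs. A controller that learns the outage bound attains this limit, and actuation attacks alone show that it cannot be exceeded. This supports the priority given to actuation security in [1] independently of the control design, while Theorem 4 shows why acknowledgements matter.

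The controller establishes what is achievable and has not been optimised for transients or message size. It assumes a known operating point and unsaturated inputs. Finite data rates, actuators with buffers, and the largest outage tolerated by a network that fails the criterion are not treated here.

## Appendix: Proofs

### A. Proof of Corollary 1

Assume (C1) and (C2). Apply Algorithm 1 with $w=f(x,u)-Ax-Bu$ and $v_i=h_i(x)-C_ix$, and let $K$ be the constant in (4). Choose $R_0$ such that $|w|,|v|\le(|x|+|u|)/(4K)$ whenever $|x|+|u|\le R_0$.

Suppose that $|x|+|u|\le R_0$ on $[0,T)$. The values of $x$ and $u$ on $[0,T]$ depend only on $w$ and $v$ before $T$. Hence (4) gives $M(T)\le K|x(0)|+M(T)/2$, that is, $M(T)\le2K|x(0)|$. If $|x(0)|<R_0/(2K)$, right continuity shows that the trajectory never leaves the ball, and the estimate holds for all $T$.

Conversely, suppose that a condition fails and that the exponential estimate holds for the PoDF bound of the attacker in Theorem 1(b). Take $x(0)$ on the ray given there. Let the attacker apply its strategy to the solution $x^{\rm lin}$ of the linearisation with the same initial state and the same input.

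Choose $T$ with $Ke^{-\gamma T}\le c/2$. At some $t\in[T,T+L]$,
$$|x^{\rm lin}(t)|\ge c|x(0)|\qquad\text{and}\qquad|x(t)|\le\tfrac c2|x(0)|.$$
However, $|x|+|u|\le K|x(0)|$ implies $|f(x,u)-Ax-Bu|=o(|x(0)|)$ uniformly. Thus $|x-x^{\rm lin}|=o(|x(0)|)$ on $[0,T+L]$ as $x(0)\to0$, a contradiction. ∎

### B. Proof of Theorem 2

The secured inputs do not enter the quotient system. Necessity follows by applying to that system the attack of Theorem 1(b), whose construction does not involve the outputs.

For sufficiency, fix $\Psi=\max\{\Phi,\Delta_0\}$.

*Estimation.* Add to (5), for each $j\in\mathcal H$, the samples at the last $n$ multiples of $\Delta_0$ up to $\bar t$. The condition on $\Delta_0$ makes $A_p$ a polynomial in $e^{A_p\Delta_0}$. A vector annihilated by the added equations therefore lies in the subspace of $p$ that is unobservable from the secured outputs. By hypothesis, $A_p$ has real spectrum on this invariant subspace, so the zero-counting argument of Lemma 2 applies there. The added offsets also range over a compact set. The conclusion of Lemma 2 thus remains valid.

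*Unsecured MGs.* The quotient system is stabilisable by their inputs, and its non-stable part is a linear function of $p$. They apply (9) for the quotient system from time $D+2n\Psi$, and send zero earlier. Proposition 1 and (16) use the measurements only through Lemma 2. Hence, for a sufficiently small $\gamma<\alpha$, the quotient state and the unsecured inputs have norms $\|\cdot\|_T$ at most $Kd(T)$.

*Secured MGs.* Split $p=(p_R,\bar p)$ according to the controllable subspace of $(A_p,[B_{pj}]_{j\in\mathcal H})$, so that $\bar p$ is the non-stable part of the quotient state. Then
$$\dot p_R=A_Rp_R+B_Ru_{\mathcal H}+f,\qquad\|f\|_T\le Kd(T),$$
with $(A_R,B_R)$ controllable. Sampling with period $\Delta_0$ preserves controllability, because $A_R$ is a polynomial in $e^{A_R\Delta_0}$, and $\int_0^{\Delta_0}e^{A_Rs}ds$ is invertible and commutes with $A_R$.

Let $L\ge D+2n\Psi$ be a multiple of $\Delta_0$. At each time $kL$, $k\ge1$, all secured MGCCs compute the same estimate $\hat p(kL)$. During the next $n$ periods they apply the minimum-norm input sequence that steers $e^{A_RD}\hat p_R(kL)$ to zero when $f=0$. At all other times $u_{\mathcal H}=0$.

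Since $u_{\mathcal H}=0$ on $[kL-D,kL)$, the value of $p_R$ at $t=kL+n\Delta_0$ is due only to the estimation error and to $f$ on $[kL-D,t]$. So $e^{\gamma t}|p_R(t)|\le Kd(t)$ at these instants, and also at $t=0$. This bound extends over the following interval of zero input, then to the next input sequence, and then to $p_R$ during that sequence. Finally, $\|x_-\|_T\le K(d(T)+\|u\|_T)$, and (4) follows. ∎

### C. Proof of Theorem 3

Write $\gamma^\star=\gamma^\star(a,\Phi_{\rm act})$. Fix $\Psi=\max\{\Phi,\Phi_{\rm act}\}$, but take $\delta=\gamma^\star$. Use (9) from time $D+2n\Psi$, and send zero earlier. The proof of Proposition 1 uses (7) only for actual holding times, which are at most $\Phi_{\rm act}$. It therefore remains valid. Together with (16) on the initial interval, it gives (4) for every $\gamma<\min\{\alpha,\gamma^\star\}=\gamma^\star$.

For the converse, let $w=v=0$, $\psi^\top A=a\psi^\top$ and $\chi=\psi^\top x$, with $\chi(0)\ne0$. Put $I(h)=(e^{ah}-1)/a$. Given $\gamma'>\gamma^\star$, choose $h_0\in(0,\Phi_{\rm act}]$ so small that $1-\gamma^\star I(h_0)\ge e^{-\gamma'h_0}$.

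The attacker opens all actuation channels together. Let $s$ be a delivery or time $0$, and put $\theta=-\dot\chi(s^+)/\chi(s)$. Until the next delivery,
$$\chi(s+h)=\big(1-\theta I(h)\big)\chi(s).$$
If $\theta<\gamma^\star$, the attacker waits for $h_0$, and the factor is at least $e^{-\gamma'h_0}$. If $\theta\ge\gamma^\star$, it waits for $\Phi_{\rm act}$, and by (6) the factor is at most $-e^{-\gamma^\star\Phi_{\rm act}}$.

Thus $|\chi(s)|\ge e^{-\gamma's}|\chi(0)|$ at every delivery. No rate above $\gamma'$ is achievable, and $\gamma'>\gamma^\star$ was arbitrary. ∎

### D. Proof of Theorem 4

*Sufficiency.* Here $A_+$ is absent and $A_\circ$ is nilpotent. Fix $\Psi=\Phi$ and compute (5) with the input terms omitted. Regarding $Bu$ as part of the disturbance, Lemma 2 bounds the weighted estimation error by $K(d(t)+\|u\|_t)$. Send $c_i=\hat r_i$ from time $D+2n\Psi$, and zero earlier. This requires no acknowledgements.

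Since $|G^\top S|\le K\sqrt\epsilon$, Step 1 of Proposition 1 holds with
$$\beta=\|\dot r\|_T+\sqrt\epsilon\,\|u\|_T+M(t_0)+d(T),\qquad t_0=2D+(2n+2)\Psi.$$
Now $u-r=\rho$, so (14) and (15) follow as before. They give
$$\beta\le K_2\sqrt\epsilon\,\beta+M(t_0)+Kd(T)/\sqrt\epsilon,$$
with $K_2$ independent of $\epsilon$. A sufficiently small $\epsilon$ yields (10). Commands depend only on measurements older than $D$, so stepping through $[0,t_0]$ in intervals of length $D$ gives $M(t)\le Kd(t)$ there. This proves (4).

*Necessity.* Theorem 1(b) excludes non-real eigenvalues with nonnegative real part. Suppose that $\psi^\top A=a\psi^\top$ with $\psi\neq0$ and $a>0$. Let $w=v=0$, and put
$$\zeta=a\psi^\top x+\psi^\top Bu,\qquad q=e^{a\Delta},$$
with $\zeta(0)\ne0$. Between deliveries, $\dot\zeta=a\zeta$.

Put $t_k=kH\Delta$. The attacker leaves communication intact and lets measurements succeed only at the instants $t_k$. The commands sent at $t_k+\Delta$ and $t_k+2\Delta$ are then determined at time $t_k$, independently of whether they are delivered. Let $m_0,m_1,m_2$ be the values of $\psi^\top Bu$ for the held input and for these two command vectors.

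On all actuation channels together, the attacker delivers the first command, the second, or both, and nothing else in $(t_k,t_{k+1}]$. The resulting values of $\zeta(t_k+2\Delta)$ are
$$Z_1=q^2\zeta(t_k)+q(m_1-m_0),\qquad Z_2=q^2\zeta(t_k)+m_2-m_0,\qquad Z_3=Z_1+m_2-m_1.$$
The commands cancel in the identity
$$(1-q^{-1})Z_1+Z_2-Z_3=q(q-1)\zeta(t_k).$$
One of the three choices therefore gives
$$|\zeta(t_{k+1})|\ge\tfrac13q^{H-1}(q-1)\,|\zeta(t_k)|.$$
For large $H$ the factor exceeds $2$, so (4) fails. By Lemma 3, with $P=(H-1)\Delta$ and $P'=(H+1)\Delta$, the attack is $\Delta$-admissible with parameters independent of the controller. ∎
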